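# Nearly Tight Size Bounds for Monotone Hypergraph Sparsification Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic sparsifier is *monotone* if a hyperedge leaves it only when that hyperedge is deleted from the input. This property underlies the dynamic hypergraph sparsifier of Goranci and Momeni (2025), who establish it for deletions chosen by an oblivious adversary. We determine the size that monotonicity requires against an adaptive adversary, when the sparsifier's weights may change freely and running time is unrestricted.

Consider unweighted $n$-vertex hypergraphs of rank $r$ in which at most $m$ hyperedges ever appear, where $n\le m\le\binom nr$. Up to factors polynomial in $\log m$ and $\varepsilon^{-1}$, the optimal size of a monotone $(1\pm\varepsilon)$-spectral sparsifier is $\sqrt{nm}$ under insertions and deletions, and $n$ under deletions alone. The first lower bound holds for every constant-factor cut approximation and gives $\Omega(n^{3/2})$ on simple graphs. Both upper bounds are deterministic and rest on a hitting-set game that we solve by the polynomial method.

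## 1 Introduction

A spectral sparsifier replaces a hypergraph by a small reweighted sub-hypergraph with almost the same energy. When the input changes, the sparsifier should change as little as possible, since each change must be passed to every data structure built on it. *Monotonicity* is a strong form of this requirement: a selected hyperedge stays until it is deleted from the input.

Goranci and Momeni [GM25], following Abraham et al. [ADK+16], build their dynamic sparsifier from monotone bundles of hyperspanners. Their decremental sparsifier inherits this property, with two limitations. The deletions must come from an oblivious adversary, and the extension to insertions uses periodic rebuilding, which gives up monotonicity.

For spanners, adaptivity is harmless: the decremental greedy spanner is deterministic and monotone [BSS22]. A sparsifier, however, also contains a sample, which an adaptive adversary can bias. The known remedy is to discard and resample [BBG+22, PYZ26], and monotonicity forbids it. *How large must a sparsifier be if it can never discard a hyperedge?*

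Our main result answers this question up to logarithmic factors. We write $\tilde O(\cdot)$ to hide factors polynomial in $\log m$ and $\varepsilon^{-1}$.

**Theorem 1.1.** *Consider an initially empty $n$-vertex hypergraph undergoing at most $m\ge n$ insertions and any number of deletions.*

*(a) Let $\kappa\ge1$, $r\ge2$ and $4\kappa rn\le m\le\binom nr$. An adaptive adversary can force every monotone $\kappa$-cut sparsifier to have more than*
$$\frac1{12}\sqrt{\frac{nm}{\kappa r^3}}$$
*hyperedges, while keeping the input simple, unweighted and $r$-uniform.*

*(b) For $0<\varepsilon\le1/2$, any rank, and weights in $[1,W]$, there is a deterministic monotone algorithm, with no bound on its running time, that maintains a $(1\pm\varepsilon)$-spectral sparsifier of size $\tilde O(\sqrt{nm}\log 2W)$.*

The adversary may use the least rank $r'\ge2$ with $\binom n{r'}\ge m$, and $r'\le 1+\log_2m$. Hence the two parts match for unweighted inputs at every rank. Without insertions the answer is much smaller.

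**Theorem 1.2.** *Consider an $n$-vertex hypergraph with at most $m\ge n$ initial hyperedges undergoing only deletions.*

*(a) Let $\kappa\ge1$ and $3\kappa n^3\le m\le\binom{\lfloor n/3\rfloor}{r-2}$. On some simple unweighted $r$-uniform input, an adaptive adversary can force every monotone $\kappa$-cut sparsifier to have size $\Omega(n\log m/\log(\kappa n))$.*

*(b) For $0<\varepsilon\le1/2$, any rank, and weights in $[1,W]$, there is a deterministic monotone algorithm, with no bound on its running time, that maintains a $(1\pm\varepsilon)$-spectral sparsifier of size $\tilde O(n\log 2W)$.*

These theorems show how far the monotone framework of [GM25] extends. As far as size is concerned, its decremental part needs neither an oblivious adversary nor the factor $r^3$, although an adaptive adversary forces some dependence on $\log m$. Its fully dynamic part cannot be made both monotone and adaptive at a comparable size. For a constant $\gamma>1$ and a sufficiently large constant rank, the $O(n^\gamma)$ deletions allowed in [GM25] already force size $\Omega(n^{(\gamma+1)/2})$. Adaptivity is essential for this bound (Remark 4.6). We leave open whether our upper bounds can be attained efficiently.

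### 1.1 Technical Overview

The adversary of Theorem 1.1 finds a vertex set with a small boundary and inserts a complete hypergraph on it. The boundary cut limits the weight that old hyperedges can carry, so the algorithm must select new ones. The adversary deletes everything unselected and repeats. When the sparsifier has size $s$, each forced hyperedge costs about $s/n$ insertions, which leads to $s^2/n\approx m$.

Most of our work goes into showing that no adversary does substantially better. By duality, a set $S$ supports a sparsifier if it intersects certain sets of hyperedges, called *ranges*. Ranges have short descriptions, so a random sample would hit them all. The difficulty is to keep hitting them while the adversary chooses which members of $S$ survive.

We place tokens on hyperedges and encode their positions by a tensor product of Vandermonde vectors. The losing positions span a subspace of small dimension, and we keep the tensor outside it. Polynomial interpolation lets us move one token into any sufficiently large set while preserving this invariant. Tokens on surviving hyperedges never have to move.

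The ranges themselves change with the hypergraph. We therefore work with a stale copy of the input, which is corrected only by removing entire ranges and pruning. This copy has few possible histories, so one subspace can account for all of them.

### 1.2 Related Work

Static spectral sparsifiers of nearly linear size exist for all ranks [KKTY21, Lee23, JLS23, LZ26]. Khanna, Li and Putterman [KLP25] maintain them dynamically against an oblivious adversary. For graphs, adaptive algorithms were given by Bernstein et al. [BBG+22] and, with accuracy $1\pm\varepsilon$, by Probst Gutenberg, Yeh and Zöcklein [PYZ26]. Neither is monotone. Online sparsifiers [CMP16, STY24] never discard an edge, but they handle only insertions. The closest predecessor of our upper bounds is the spanner result of Bhattacharya, Saranurak and Sukprasert [BSS22]. We know of no earlier bounds for monotone sparsifiers under adaptive deletions.

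We borrow several tools. Balanced clique weights come from [KKTY21, Lee23, JLS23], and the log-determinant potential is used as in [CMP16, STY24]. Our covering bound combines the perceptron argument [Zha02] with Maurey's sampling method [Pis81]. The dimension count is inspired by the polynomial method for line percolation [BBLN18]. We also use the logarithmic method [BS80] and analogues of expander pruning [SW19] and strong components [BK96].

## 2 Preliminaries

Hyperedges are subsets of an $n$-element set $V$ and have at least two vertices. Each insertion creates a new hyperedge, which is *alive* until it is deleted and *dead* afterwards. All hypergraphs have at most $m$ hyperedges, and algorithms know $m$. We set $\Lambda=2\ln(3mn^2)$.

**Sparsifiers.** For $x\in\mathbb R^V$, let $q_x(e)=\max_{u,v\in e}(x_u-x_v)^2$. The energy of $H=(V,E,w)$ is $Q_H(x)=\sum_{e\in E}w_eq_x(e)$. A reweighted sub-hypergraph $\tilde H$ is a *$(1\pm\varepsilon)$-spectral sparsifier* if $(1-\varepsilon)Q_{\tilde H}\le Q_H\le(1+\varepsilon)Q_{\tilde H}$ on $\mathbb R^V$. It is a *$\kappa$-cut sparsifier* if $Q_H\le Q_{\tilde H}\le\kappa Q_H$ on $\{0,1\}^V$. For $\varepsilon\le1/2$, a spectral sparsifier becomes a $3$-cut sparsifier after rescaling.

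**Monotone Algorithms.** An algorithm maintains a set $S$ of living hyperedges that *supports* a sparsifier after each update, meaning that some nonnegative weights on $S$ form one. Its size is $|S|$. It is *monotone* if hyperedges leave $S$ only by being deleted. An adaptive adversary sees $S$ before each update. Our lower bounds apply to every run on which the algorithm is correct, so they cover randomized algorithms.

**Leverage Scores.** We identify an unweighted hypergraph $G$ with its set of hyperedges and put
$$\|x\|_G^2=Q_G(x)+n^{-2}\|x\|_2^2 .$$
Let $b_{uv}=\mathbf 1_u-\mathbf 1_v$, and let $\mathcal L_e$ be the convex hull of the matrices $b_{uv}b_{uv}^T$ over distinct $u,v\in e$. Define
$$\Phi(G)=\max_{L_e\in\mathcal L_e}\ \ln\det\Big(n^{-2}\mathrm{Id}+\sum_{e\in G}L_e\Big).$$
Fix a maximizer and let $L_G$ be the matrix in parentheses. The *resistance* of a pair is $R_G(u,v)=b_{uv}^TL_G^{-1}b_{uv}$. The *score* of $e$ is $\tau_e(G)=\max_{u,v\in e}R_G(u,v)$, and $\tau_X(G)=\sum_{e\in X}\tau_e(G)$.

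First-order optimality gives $\tau_e(G)=\operatorname{tr}(L_G^{-1}L_e)$, so the scores sum to at most $n$. Since $n^{-2}\mathrm{Id}\preceq L_G\preceq3m\,\mathrm{Id}$, resistances of distinct vertices are at least $2/(3m)$, and $\Phi$ takes values in an interval of length $n\Lambda/2$. Moreover, $x^TL_Gx\le\|x\|_G^2$, and Cauchy–Schwarz gives $q_x(e)\le\tau_e(G)\|x\|_G^2$.

The following lemma is proved in Appendix A.1.

**Lemma 2.1.** *(a) If $X\subseteq G$, then $\tau_X(G)\le\Phi(G)-\Phi(G\setminus X)\le\Lambda\,\tau_X(G)$.*

*(b) If $E_0\supseteq E_1\supseteq\dots\supseteq E_m$, then $\sum_{e\in E_0}\max_{t:\,e\in E_t}\tau_e(E_t)=O(n\Lambda^4)$.*

**Chernoff Bound.** Let $0<\alpha\le1$ and $\lambda>0$. The average of $k$ independent variables in $[0,a]$ with common mean $\mu$ differs from $\mu$ by more than $\alpha(\mu+\lambda)$ with probability at most $2\exp(-\alpha^2k\lambda/(3a))$.

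## 3 The Lower Bounds

*Proof of Theorem 1.1(a).* Put $s=\frac1{12}\sqrt{nm/(\kappa r^3)}$ and $d^\star=\sqrt{\kappa r^3m/n}$, so that $sd^\star=m/12$. Let $k$ be the largest integer in $[r,n]$ for which $d=\binom{k-1}{r-1}$ is at most $d^\star$. Then
$$\binom kr=\frac{kd}r\le\sqrt{\kappa rmn}\le\frac m2,$$
so $k<n$. Maximality gives $d^\star<\binom k{r-1}\le rd$, and therefore
$$d>12\kappa r^2s/n. \tag{3.1}$$

The adversary plays in rounds as long as $|S|\le s$. At the start of a round, the living hyperedges are exactly those of $S$.

<u>Insertions:</u> a uniformly random $k$-set of vertices meets at most $srk/n$ living hyperedges in expectation. The expected number that it contains is at most $s\binom kr/\binom nr\le skd/(rm)\le k/(12r)$. By Markov's inequality, some $k$-set $U$ meets at most $3srk/n$ of them and contains at most $k/(4r)$. The adversary inserts all missing $r$-subsets of $U$.

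Every vertex of $U$ now has degree at least $d$, and thus weighted degree at least $d$ in the sparsifier. The sparsifier's hyperedges that cross $U$ have total weight at most $3\kappa srk/n$. Hence the number of vertices of $U$ that lie in no hyperedge of $S$ contained in $U$ is at most $3\kappa sr^2k/(nd)\le k/4$, by (3.1). So $S$ has at least $3k/(4r)$ hyperedges inside $U$, and at least $k/(2r)$ of them are new.

<u>Deletions:</u> while some living hyperedge is outside $S$, the adversary deletes one. This ends the round.

<u>Number of insertions:</u> by monotonicity, each round increases $|S|$ by at least $k/(2r)$. Thus $|S|>s$ after at most $2rs/k+1$ rounds. These use at most $2sd+\binom kr\le m/6+m/2$ insertions. ∎

**Remark 3.1.** This adversary never deletes a member of $S$, and it can play forever against a non-monotone algorithm of size at most $s$. In the long run, such an algorithm must discard at least $1/(2d^\star)=n/(24\kappa r^3s)$ living hyperedges per insertion.

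*Proof of Theorem 1.2(a).* Let $\nu=\lfloor n/3\rfloor$, $a=\lceil2\kappa n^2\rceil$ and $\ell=\lfloor\log_a(m/n)\rfloor$. The assumptions give $1\le\ell\le\nu$ and $\ell=\Omega(\log m/\log(\kappa n))$. Take disjoint sets of $\nu$ *leaves*, $\nu$ *padding vertices*, and $\ell$ *markers* $z_1,\dots,z_\ell$. For each leaf $v$, layer $j$ has $a^j$ distinct hyperedges consisting of $v$, $z_j$ and $r-2$ padding vertices. There are at most $2\nu a^\ell\le m$ hyperedges in total.

For $j=\ell,\dots,1$, the adversary deletes hyperedges of layer $j$ outside $S$ until none remain. Consider the start of phase $j$. We may assume $|S|<\ell\nu\le n^2/9$, since otherwise we are done. The other layers then have at most $n^2/9+2\nu a^{j-1}\le n^2a^{j-1}$ living hyperedges.

The singleton cuts at their markers bound their total weight in the sparsifier by $\kappa n^2a^{j-1}<a^j$. Every leaf has degree at least $a^j$, so $S$ contains a hyperedge of layer $j$ at every leaf. By monotonicity, $|S|\ge\ell\nu$ at the end. ∎

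## 4 The Algorithm

We split the hyperedges into $O(\log 2W)$ classes whose weights differ by at most a factor of two, and treat each class separately. Energies add, so the union of the resulting sparsifiers is a sparsifier. From now on the weights lie in $[1,2]$, and scores and norms refer to the underlying unweighted hypergraph.

Section 4.1 reduces static sparsification to hitting ranges. Section 4.2 maintains a hitting set monotonically.

### 4.1 Static Sparsifiers from Hitting Sets

Let $\mathcal C(G)$ be the convex hull of $\{q_x:\|x\|_G\le1\}$, regarded as functions on all possible hyperedges. It is compact and contains $0$. A *test for $G$* is a function $f=g-g'$ with $g,g'\in\mathcal C(G)$. Its *value* on a set $A$ is $\operatorname{val}(f,A)=\sum_{e\in A}\max\{f(e),0\}$.

**Lemma 4.1.** *Let $H=(V,E,w)$ have weights in $[1,2]$, and let $S\subseteq E$. Suppose that every test $f$ for $E$ with $\operatorname{val}(f,E)\ge\varepsilon/16$ is positive on some member of $S$. Then $S$ supports a $(1\pm\varepsilon)$-spectral sparsifier of $H$.*

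*Proof.* Let $\tilde w$ range over nonnegative vectors supported on $S$, and $f$ over the compact convex set of tests. The minimax theorem gives
$$\inf_{\tilde w}\max_f\sum_{e\in E}(w_e-\tilde w_e)f(e)=\max_f\inf_{\tilde w}\sum_{e\in E}(w_e-\tilde w_e)f(e).$$
If $f$ is positive somewhere on $S$, the inner infimum on the right is $-\infty$. Otherwise it is at most $2\operatorname{val}(f,E)<\varepsilon/8$. Hence some $\tilde w$ makes the maximum on the left at most $\varepsilon/4$. Taking $f=\pm q_x$ yields $|Q_H(x)-Q_{\tilde H}(x)|\le\frac\varepsilon4\|x\|_E^2$ for all $x$.

Shifting $x$ by a constant on a connected component changes neither energy, so assume that $x$ vanishes somewhere in each component. Cauchy–Schwarz along a shortest hyperpath gives $x_v^2\le nQ_E(x)$. Thus $\|x\|_E^2\le2Q_H(x)$, and the error is at most $\frac\varepsilon2Q_H(x)$, which suffices. ∎

There are infinitely many tests. The next lemma, proved in Appendix A.2, discretizes them.

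**Lemma 4.2.** *Let $A\subseteq G$ satisfy $\tau_e(G)\le\rho$ for all $e\in A$. Let $\lambda\ge1/m$ and $0<\beta\le1$. There is a set $\mathcal N$ of functions on $A$ with $\log|\mathcal N|\le(\rho/\lambda)\operatorname{poly}(\Lambda/\beta)$ such that every $g\in\mathcal C(G)$ has some $\hat g\in\mathcal N$ with $|\hat g-\min\{g,\lambda\}|\le\beta\lambda$ on $A$.*

**Lemma 4.3 (Ranges).** *Let $A\subseteq G$ satisfy $\tau_e(G)\le\rho$ for all $e\in A$, and let $0<\eta\le1$. There is a family of subsets of $A$, called ranges, whose sizes are powers of two, such that:*

1. *The ranges have nonempty prefix-free binary names, and the name of $B$ has length at most $\rho|B|\operatorname{poly}(\Lambda/\eta)$.*
2. *For every test $f$ for $G$ with $s=\operatorname{val}(f,A)\ge\eta$, there is a range $B$ on which $f\ge s/(4\Lambda|B|)$.*

*Proof.* We construct a range for each such test $f=g-g'$, and let the family consist of the sets obtained.

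Let $a_1\ge a_2\ge\cdots$ be the values of $\max\{f,0\}$ on $A$. Then $s\le\sum_k ka_k$, where $k$ runs over the at most $\Lambda$ powers of two in $[1,|A|]$. Choose such a $k$ with $a_k\ge\gamma:=s/(k\Lambda)$. Put $\lambda=2/k$ and $\bar f=\min\{g,\lambda\}-\min\{g',\lambda\}$. Since $\sum_{e\in A}g(e)\le1$, fewer than $k/2$ hyperedges have $g>\lambda$. Therefore at least $\lceil k/2\rceil$ hyperedges have $\bar f\ge\gamma$.

Lemma 4.2 with $\beta=\eta/(16\Lambda)$ gives $\hat g,\hat g'$ whose difference is within $\gamma/4$ of $\bar f$. Let $B$ consist of the $\lceil k/2\rceil$ hyperedges on which $\hat g-\hat g'$ is largest, breaking ties in a fixed order. Then $\bar f\ge\gamma/2$ on $B$. Truncation is nondecreasing and $1$-Lipschitz, so $f\ge\bar f$ wherever $\bar f>0$. This proves item 2.

The name of $B$ records $\log_2k$ in a field of fixed length, followed by the indices of $\hat g$ and $\hat g'$ in fields whose length depends only on $k$. This takes $(1+\rho k)\operatorname{poly}(\Lambda/\eta)$ bits. Finally, $\gamma\le\max_Ag\le\rho$ implies $1\le\rho k\Lambda/\eta$, which proves item 1. ∎

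### 4.2 Dynamic Monotone Sparsifiers

We first solve an abstract game. We then use it to handle hyperedges of bounded score, and derive both upper bounds from that case.

#### 4.2.1 A Hitting Game

Fix positive integers $M,h,c$ with $ch\le M$. The elements of $[M]=\{1,\dots,M\}$ die at times chosen by an adversary, who also issues *requests*. A request is a set $B\subseteq[M]$ that has at least $h$ living elements and is disjoint from all previously refused requests. The player either outputs a living element of $B$ or refuses. The game ends at the $c$-th refusal.

**Lemma 4.4.** *Let $\Sigma$ be a set of sequences of $c$ subsets of $[M]$, and let $K\ge1$ be an integer with $|\Sigma|(1-ch/M)^K<1$. The player has a deterministic strategy such that:*

1. *At any time, at most $K$ of the elements ever output are alive.*
2. *The refused requests never form a sequence in $\Sigma$.*

*Proof.* Put $d_j=M-jh$. For a sequence $\sigma$ of $j\le c$ subsets of $[M]$, let $Z_\sigma$ consist of the $d_j$ smallest positive integers outside $\bigcup\sigma$. Integers above $M$ count as dead. If $\sigma$ consists of disjoint sets of size at least $h$, then
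$$[M]\setminus\textstyle\bigcup\sigma\subseteq Z_\sigma. \tag{4.1}$$
For $j<c$, define
$$\phi_j(z)=(1,z,\dots,z^{d_j-1}),\qquad v_j(\omega)=\phi_j(\omega_1)\otimes\dots\otimes\phi_j(\omega_K).$$
The images under $\phi_j$ of any $d_j$ distinct integers form a basis of $\mathbb R^{d_j}$. Thus, if $\sigma$ has length $j$, the vectors $v_j(\omega)$ with $\omega\in Z_\sigma^K$ are linearly independent.

<u>Losing positions:</u> we define $\mathrm{Bad}(\sigma)\subseteq Z_\sigma^K$ by backward induction. For length $c$, it equals $Z_\sigma^K$ if $\sigma\in\Sigma$ and is empty otherwise. For length $j<c$, write $\sigma B$ for $\sigma$ followed by $B$, and set
$$U_\sigma=\operatorname{span}\{v_j(\omega):B\subseteq[M],\ \omega\in\mathrm{Bad}(\sigma B)\},$$
$$\mathrm{Bad}(\sigma)=\{\omega\in Z_\sigma^K:v_j(\omega)\in U_\sigma\}.$$
By linear independence,
$$|\mathrm{Bad}(\sigma)|\le\dim U_\sigma\le\sum_B|\mathrm{Bad}(\sigma B)|.$$
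It follows that $|\mathrm{Bad}(\emptyset)|\le|\Sigma|(M-ch)^K<M^K$.

<u>Strategy:</u> the player keeps tokens at positions $\omega_1,\dots,\omega_K$. Let $\sigma$ be the sequence of the $j$ refusals so far. The invariant is that the tokens avoid $\bigcup\sigma$ and $v_j(\omega)\notin U_\sigma$. The count above provides a starting position.

On a request $B$, let $Y$ be the union of $Z_{\sigma B}$ and the living part of $B$. These sets are disjoint, so $|Y|\ge d_{j+1}+h=d_j$. Hence each $\phi_j(\omega_i)$ is a linear combination of the vectors $\phi_j(y)$ with $y\in Y$. By multilinearity, $v_j(\omega)$ is a linear combination of the tensors obtained by moving token $i$ into $Y$, and one of these lies outside $U_\sigma$. In this way, the player moves the tokens that are outside $Y$ into $Y$ one at a time, preserving the invariant.

If a token now lies on a living element of $B$, the player outputs that element. Otherwise $\omega\in Z_{\sigma B}^K$, and the player refuses. In that case $\omega\notin\mathrm{Bad}(\sigma B)$, because $v_j(\omega)\notin U_\sigma$. If $j+1<c$, this is the invariant for $\sigma B$. If $j+1=c$, it shows that $\sigma B\notin\Sigma$.

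By (4.1), $Y$ contains every living element outside $\bigcup\sigma$, so a token on a living element is never moved. Each output therefore carries a token until it dies, which proves item 1. ∎

#### 4.2.2 Hyperedges of Bounded Score

Let $E_t$ be the set of living hyperedges at time $t$. Suppose that at each time we are given an *active set* $A_t\subseteq E_t$ and a *snapshot* $C_t\supseteq A_t$. The snapshot is obtained from $E_t$ by dropping some inactive hyperedges and shrinking some other inactive hyperedges to subsets. A shrunken hyperedge keeps its identity and dies with the original.

**Lemma 4.5.** *Let $0<\eta\le1$, and let $\rho,\Gamma>0$ be known in advance, with $1\le\Gamma/\rho\le\operatorname{poly}(m)$. Assume that:*

1. *Each hyperedge is active during at most one interval of time.*
2. *$\tau_e(C_t)\le\rho$ for all $e\in A_t$.*
3. *There are numbers $p_e\ge0$ with $\sum_ep_e\le\Gamma$ such that $p_e\ge\tau_e(C_t)$ whenever $e\in C_t$, and $p_e\ge\rho$ if $e$ is ever active.*

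*Then a deterministic monotone algorithm maintains a set $S$ of size $\Gamma\operatorname{poly}(\Lambda/\eta)$ such that, at each time $t$, every test $f$ for $E_t$ with $\operatorname{val}(f,A_t)\ge\eta$ is positive somewhere on $S$.*

*Proof.* Fix an integer $J=O(\Lambda)$ with $J\ge\Lambda+1$ and $2^J>18J\Gamma/\rho+1$. All ties are broken in a fixed order.

<u>Blocks:</u> a block is created at some time $t$ from a set $I\subseteq A_t$ and a *capacity* $M\ge|I|$, which is a power of two below $2^J$. It stores a hypergraph $G$, initially $C_t$. Dead hyperedges remain in $G$ until Algorithm 1 removes them.

Each $e\in G$ receives a fixed *mass* $\mu_e$. This is $\rho$ if $e\in I$, and otherwise $\tau_e(C_t)$ rounded up to a power of two. Thus $\tau_e(C_t)\le\mu_e\le2p_e$. We split $G$ into at most $J$ *classes*: the set $I\cap G$, and the remaining hyperedges grouped by mass.

The block maintains $\tau_e(G)\le2\Lambda\mu_e$ for all $e\in G$. Its ranges are obtained by applying Lemma 4.3 to each class of the current $G$, with $\eta'=\eta/(16J^2\Lambda)$ in place of $\eta$. We prefix each name by the index of its class. The names remain prefix-free, and the name of $B$ has length at most $\Xi\mu(B)$, where $\Xi=\operatorname{poly}(\Lambda/\eta)$.

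For each power of two $h\le M$, the block runs a hitting game, specified below.

> **Algorithm 1: Maintain-Block**
>
> Repeat until neither rule applies:
> 1. If at least half of some range $B$ is dead, call Discard$(B)$.
> 2. Otherwise, if some range $B\subseteq I$ is disjoint from $S$, request it in the game for size $|B|$. Add the output to $S$, or call Discard$(B)$ if the request is refused.
>
> **Discard$(B)$:** Remove $B$ from $G$. While some $e\in G$ has $\tau_e(G)>2\Lambda\mu_e$, *prune* $e$ from $G$. If the discarded ranges have total mass above $\rho M$, the block *expires* and stops.

<u>Refusals:</u> call a sequence of sets *legal* if each term is a range of the hypergraph obtained from the initial $G$ by discarding the previous terms, including the pruning. A legal sequence is determined by its concatenated names. If its mass is at most $2\rho M$, these have at most $2\Xi\rho M$ bits, and the sequence has at most that many terms. All such sequences together therefore have at most $2^{4\Xi\rho M+1}$ subsequences.

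Put $c_h=\lceil M/(4J^2h)\rceil\le M/h$. Let $\Sigma_h$ consist of those subsequences that have $c_h$ terms, each an $h$-element subset of $I$. Identify $I$ with a subset of $[M]$ and regard the other integers as dead. The game for size $h$ uses Lemma 4.4 with parameters $M,\lceil h/2\rceil,c_h$ and the set $\Sigma_h$. Since $c_h\lceil h/2\rceil/M\ge1/(8J^2)$, we can take $K=O(J^2(\Xi\rho M+1))$.

Every request is valid: more than half of it is alive, and earlier refused sets have left $G$. At the time of a request, the discarded ranges followed by the requested range form a legal sequence of mass at most $2\rho M$. A $c_h$-th refusal would thus complete a sequence in $\Sigma_h$, so it never occurs. Summing over at most $J$ sizes, the refused ranges have total mass at most $\rho M/(4J)$.

If $\Xi\rho M<1$, there are no ranges inside $I$, because names are nonempty. Hence in all cases the block's living outputs number at most
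$$O(J^3\Xi\rho M). \tag{4.2}$$
This remains true after the block ceases to exist.

<u>Pruning:</u> let $X$ be the union of the discarded ranges and $X'$ the set of pruned hyperedges. By Lemma 2.1(a), removals never increase $\Phi(G)$, and pruning $e$ decreases it by at least $2\Lambda\mu_e$. The same lemma, applied to the initial $G$, bounds the total decrease by $\Lambda(\mu(X)+\mu(X'))$. Therefore $\mu(X')\le\mu(X)$.

Let $D$ be the mass of the hyperedges of the initial $G$ that die while the block exists. Ranges discarded by Rule 1 have total mass at most $2D$, so $\mu(X)\le2D+\rho M/(4J)$.

The block *releases* a member of $I$ when that member leaves $G$, and releases the rest of $I$ if it expires. Without expiry, it releases at most $2\mu(X)/\rho$ hyperedges. With expiry, it releases at most $M<\mu(X)/\rho$. In both cases the number is at most
$$\frac{4D}{\rho}+\frac M{2J}. \tag{4.3}$$

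<u>Organizing the blocks:</u> newly active hyperedges enter a queue, and so do released hyperedges that are still active. Blocks occupy positions $0,\dots,J-1$.

When we take the $N$-th item from the queue, let $2^i$ be the largest power of two dividing $N$. We dissolve the blocks at positions below $i$. The item and the active members of their sets $I\cap G$ form a new block of capacity $2^i$ at position $i$. As in a binary counter, that position is vacant and the capacity suffices. Initially and after each update, we run Algorithm 1 and process the queue until no rule applies and the queue is empty.

<u>Size of $S$:</u> while $N<2^J$, the blocks created so far have total capacity at most $JN$. At most $J$ blocks exist at once, so their values $D$ sum to at most $2J\Gamma$. At most $\Gamma/\rho$ hyperedges are ever active. By (4.3),
$$N\le\frac\Gamma\rho+\frac{8J\Gamma}\rho+\frac N2 .$$
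Thus $N\le18J\Gamma/\rho<2^J-1$, and the positions never run out. Processing terminates, since every step increases $N$, enlarges $S$ or shrinks some $G$. Summing (4.2) over all blocks gives $|S|=O(J^5\Xi\Gamma)$.

<u>Correctness:</u> we first show that, once time $t$ has been processed, every block satisfies
$$\|x\|_G^2\le16J\Lambda\,\|x\|_{E_t}^2\qquad\text{for all }x. \tag{4.4}$$
Normalize so that $\|x\|_G=1$. The claim is immediate if $n^{-2}\|x\|_2^2\ge1/2$. Otherwise the test $q_x$ has value at least $1/(2J)\ge\eta'$ on some class. Lemma 4.3 gives a range $B$ on which $q_x\ge1/(8J\Lambda|B|)$. More than half of $B$ is alive, and shrinking a hyperedge does not increase $q_x$. Hence $Q_{E_t}(x)\ge1/(16J\Lambda)$, proving (4.4).

Now let $f$ be a test for $E_t$ with $\operatorname{val}(f,A_t)\ge\eta$. The sets $I\cap G$ of the current blocks cover $A_t$, so one of them has $\operatorname{val}(f,I\cap G)\ge\eta/J$. By (4.4), $f/(16J\Lambda)$ is a test for this $G$, and its value on $I\cap G$ is at least $\eta'$. So $f$ is positive on all of some range $B\subseteq I$. Since Rule 2 does not apply, $B$ intersects $S$. ∎

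#### 4.2.3 The Decremental Algorithm

*Proof of Theorem 1.2(b).* Use the snapshots $C_t=E_t$. For each power of two $\rho\in[1/(2m),2n]$, take the active set
$$A_t^\rho=\Big\{e\in E_t:\ \rho/2<\max_{t'\le t}\tau_e(E_{t'})\le\rho\Big\}.$$
There are at most $\Lambda$ such sets, and they partition $E_t$. Conditions 1 and 2 of Lemma 4.5 hold by definition. By Lemma 2.1(b), condition 3 holds with $p_e=2\max_t\tau_e(E_t)$ and $\Gamma=O(n\Lambda^4)$.

Run Lemma 4.5 for every $\rho$ with $\eta=\varepsilon/(16\Lambda)$. The union $S$ of the maintained sets is monotone and has size $\tilde O(n)$. A test with value at least $\varepsilon/16$ on $E_t$ has value at least $\eta$ on some $A_t^\rho$, so it is positive somewhere on $S$. Lemma 4.1 completes the proof. ∎

#### 4.2.4 The Fully Dynamic Algorithm

With insertions, Lemma 2.1(b) is no longer available. We instead retain a set $T$ that forces all other scores below a single threshold. It plays the role of the hyperspanner bundle in [GM25].

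*Proof of Theorem 1.1(b).* Fix $0<\rho\le1$. Call a multigraph *$\rho$-stable* if all its edges have score at most $\rho$. Adding edges to a graph cannot increase resistances, so a union of $\rho$-stable subgraphs is $\rho$-stable.

We maintain a set $T\subseteq E_t$ and a multigraph $F$ containing one pair from each member of $T$. Let $F'$ always denote the largest $\rho$-stable subgraph of $F$. When a member of $T$ is deleted, its pair leaves $F$. After every update, while some $e\in E_t\setminus T$ contains a pair with $R_{F'}(u,v)>\rho$, we add $e$ to $T$ and $uv$ to $F$. The set $T$ is monotone.

<u>Size of $T$:</u> suppose that $F$ has a nonempty $(\rho/2)$-stable subgraph $Y$, and let $uv$ be its most recently added edge. Then $b_{uv}b_{uv}^T\preceq\frac\rho2L_Y$, so $L_{Y-uv}\succeq\frac12L_Y$. Consequently, $Y-uv$ is $\rho$-stable and $R_{Y-uv}(u,v)\le\rho$. Just before $uv$ was added, $Y-uv$ was contained in $F$, and hence in $F'$. This contradicts the rule for adding $uv$.

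Every nonempty subgraph of $F$ therefore has an edge of score above $\rho/2$. Removing such edges one at a time empties $F$, and each removal decreases $\Phi$ by more than $\rho/2$. It follows that $|T|=|F|\le n\Lambda/\rho$.

<u>The remaining hyperedges:</u> take $A_t=E_t\setminus T$ and $C_t=F'\cup A_t$. Since $L_{C_t}\succeq L_{F'}$, every score in $C_t$ is at most $\rho$. Lemma 4.5 applies with $p_e=\rho$, $\Gamma=\rho m$ and $\eta=\varepsilon/16$, and maintains a set $S$.

A test with value at least $\varepsilon/16$ on $E_t$ is either positive somewhere on $T$, or has all its value on $A_t$ and is positive somewhere on $S$. By Lemma 4.1, $T\cup S$ supports a sparsifier. Its size is $\tilde O(n/\rho+\rho m)$, which is $\tilde O(\sqrt{nm})$ for $\rho=\sqrt{n/m}$. ∎

**Remark 4.6.** Against an oblivious adversary, ordinary sampling gives a monotone fully dynamic sparsifier of expected size $\tilde O(n)$ per weight class. Maintain the set $T_\rho$ above for each power of two $\rho\in[1/(4m),1]$. The smallest $\rho$ gives $T_\rho=E_t$. When a hyperedge enters $T_\rho$, select it independently with probability $\min\{1,\Xi'\rho\}$, for a sufficiently large $\Xi'=\operatorname{poly}(\Lambda/\varepsilon)$.

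All of $T_1$ is selected, and the sets $T_{\rho/2}\setminus T_\rho$ cover the rest of $E_t$. Apply Lemma 4.3 with $\eta=\varepsilon/(16\Lambda)$ to each of these sets inside the snapshot for $\rho$. A test for $E_t$ is also a test for that snapshot. The ranges are independent of the coins, and one with an $\ell$-bit name is missed with probability at most $2^{-\ell}m^{-10}$. By Kraft's inequality and a union bound, all ranges are hit at all times with high probability, so Lemma 4.1 applies.

## A Deferred Proofs

### A.1 Stability of Scores

*Proof of Lemma 2.1.* Let $0\le\theta\le1$, and let $L'_e\in\mathcal L_e$ be arbitrary. Concavity gives $\ln\det L'\le\ln\det L_G+\operatorname{tr}(L_G^{-1}(L'-L_G))$ for every positive definite $L'$. Also, $\operatorname{tr}(L_G^{-1}L'_e)\le\tau_e(G)$, with equality for the maximizing matrices $L_e$. Hence
$$\ln\det\Big(n^{-2}\mathrm{Id}+\sum_{e\in G}L'_e-\theta\sum_{e\in X}L'_e\Big)\le\Phi(G)-\theta\,\tau_X(G). \tag{A.1}$$

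<u>Part (a):</u> the first inequality is (A.1) with $\theta=1$. For the second, put $P_X=L_G^{-1/2}(\sum_{e\in X}L_e)L_G^{-1/2}$. Its trace is $\tau_X(G)$, and its eigenvalues lie in $[0,1-1/(3mn^2)]$. On this interval, $-\ln(1-\xi)\le\Lambda\xi$. Reusing the matrices $L_e$ for $G\setminus X$ gives
$$\Phi(G)-\Phi(G\setminus X)\le-\ln\det(\mathrm{Id}-P_X)\le\Lambda\,\tau_X(G).$$

<u>Part (b):</u> fix $\theta=1/(2\Lambda)$. Let $D\subseteq G$, $G'=G\setminus D$ and $X\subseteq G'$, and set
$$Y=(\mathrm{Id}-P_D)^{-1/2}P_X(\mathrm{Id}-P_D)^{-1/2}.$$
Then $0\preceq Y\preceq\mathrm{Id}$ and $\operatorname{tr}Y=\operatorname{tr}P_X+\operatorname{tr}(P_DY)\le\tau_X(G)+\tau_D(G)$. Apply (A.1) to $G'$ with the matrices that are optimal for $G$. Since $\Phi(G')\le\Phi(G)$,
$$\theta\,\tau_X(G')\le-\ln\det(\mathrm{Id}-P_D)-\ln\det(\mathrm{Id}-\theta Y)\le\Lambda\,\tau_D(G)+\frac{\theta}{1-\theta}\operatorname{tr}Y.$$
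For $e\in G'$, define $\Delta_e(G,G')=\max\{0,\ \tau_e(G')-\tau_e(G)/(1-\theta)\}$. Taking $X=\{e:\Delta_e>0\}$ and using part (a), we obtain
$$\sum_{e\in G'}\Delta_e(G,G')\le(2\Lambda^2+2)\big(\Phi(G)-\Phi(G')\big). \tag{A.2}$$

Every interval $[0,t]$ splits into at most $\Lambda$ dyadic intervals, and $(1-\theta)^{-\Lambda}\le2$. Thus
$$\max_{t:\,e\in E_t}\tau_e(E_t)\le2\tau_e(E_0)+2\sum_{[a,b]}\Delta_e(E_a,E_b),$$
where the sum is over all dyadic intervals $[a,b]\subseteq[0,m]$ with $e\in E_b$. Now sum over $e$. The first terms contribute at most $2n$. For each of the at most $\Lambda$ dyadic lengths, (A.2) telescopes to $O(n\Lambda^3)$. ∎

### A.2 The Covering Bound

*Proof of Lemma 4.2.* <u>Rounding one vector:</u> let $\|x\|_G\le1$ and $\theta>0$. Start with $y=0$. While some ordered pair $u,v$ in a hyperedge of $A$ has $b_{uv}^T(x-y)>\theta$, add $(\theta/\rho)L_G^{-1}b_{uv}$ to $y$.

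The quantity $(x-y)^TL_G(x-y)$ starts at no more than $1$. Each step decreases it by at least $2\theta^2/\rho-\theta^2/\rho$, so there are at most $\rho/\theta^2$ steps. The result lies in a set of at most $n^{2\rho/\theta^2}$ vectors that does not depend on $x$, and $|\sqrt{q_x}-\sqrt{q_y}|\le\theta$ on $A$.

<u>Splitting by scale:</u> put $\alpha=\beta/(20\Lambda)$ and $\lambda_j=2^j\lambda$ for $0\le j\le\lceil\log_2m\rceil$. There are at most $\Lambda$ scales. Define
$$\psi_0(z)=\min\{z,\lambda_0\},\qquad\psi_j(z)=\min\{z,\lambda_j\}-\min\{z,\lambda_{j-1}\}\quad(j\ge1).$$
On $A$ we have $q_x\le1$, and so $q_x=\sum_j\psi_j(q_x)$.

Let $y_j$ be the rounding of $x$ with $\theta=\alpha\sqrt{\lambda_j}$. The map $z\mapsto\psi_j(z^2)$ is $2\sqrt{\lambda_j}$-Lipschitz, so $\psi_j(q_{y_j})$ and $\psi_j(q_x)$ differ by at most $2\alpha\lambda_j$. For $j\ge1$, both vanish unless $q_x\ge\lambda_j/4$. Hence, for every $j$,
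$$|\psi_j(q_{y_j})-\psi_j(q_x)|\le8\alpha(q_x+\lambda)\qquad\text{on }A. \tag{A.3}$$

<u>Sampling:</u> write $g=\mathbb E[q_x]$ for a random vector $x$ with $\|x\|_G\le1$, and let $g_j=\mathbb E[\psi_j(q_{y_j})]$. By (A.3), $g_j+\lambda\le2(g+\lambda)$. Average $k_j=\lceil3\Lambda\lambda_j/(\alpha^2\lambda)\rceil$ independent samples of $\psi_j(q_{y_j})$, which takes values in $[0,\lambda_j]$. By the Chernoff bound and $2me^{-\Lambda}<1$, some outcome is within $\alpha(g_j+\lambda)$ of $g_j$ everywhere on $A$. The sum $\bar g$ of these averages satisfies
$$|\bar g-g|\le10\alpha\Lambda(g+\lambda)=\tfrac\beta2(g+\lambda).$$
Where $g\le\lambda$, this error is at most $\beta\lambda$. Where $g>\lambda$, we have $\bar g\ge(1-\beta)\lambda$. So $\hat g=\min\{\bar g,\lambda\}$ has the required accuracy.

The function $\hat g$ is determined by the sampled rounded vectors. The logarithm of the number of possibilities is at most
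$$\sum_jk_j\cdot\frac{2\rho\log n}{\alpha^2\lambda_j}=\frac\rho\lambda\operatorname{poly}(\Lambda/\beta).\qquad∎$$
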